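\documentclass[12pt,numbers]{elsarticle}
\journal{}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\PF}{\mathrm{PF}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{A total positivity characterization of limits of noncentral gamma sums and differences with bounded scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $b_1,b_2>0$, and let $V_n$ be the difference of two independent gamma random variables with shape $n$ and scales $b_1$ and $b_2$. We find all real random variables $X$ such that, for every $r\geq2$, the density of the independent sum $X+V_{r-1}$ is a P\'olya frequency function of order $r$; order two is log-concavity. They are the infinitely divisible variables whose L\'evy density is completely monotone on each half-line, with representing measures that have nondecreasing integer-valued densities below $1/b_1$ and $1/b_2$. Among laws whose moment generating function is finite on $(-1/b_2,1/b_1)$, the property therefore characterizes the weak limits of sums and differences of independent noncentral gamma variables with scales at most $b_1$ and $b_2$, respectively. Schoenberg's classification of P\'olya frequency densities follows on letting the scales tend to zero.
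\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Write $G\sim\Gamma(a,b,\lambda)$ when $G$ has the noncentral gamma law with shape $a>0$, scale $b>0$ and noncentrality $\lambda\geq0$, that is,
\[
\EE[e^{-sG}]=(1+bs)^{-a}\exp\left(-\frac{\lambda bs}{1+bs}\right),\qquad s>-1/b.
\]
This law is infinitely divisible, with L\'evy density $(a/x+\lambda/b)e^{-x/b}$ on $(0,\infty)$. Sums and differences of independent variables of this kind thus belong to the Bondesson class $B(\R)$; see \cite{BMS,Bondesson}. The class consists of the infinitely divisible laws, with arbitrary drift and Gaussian part, whose L\'evy measure has a density $\nu$ of the form
\begin{equation}\label{eq:levy}
\nu(x)=\int_{(0,\infty)}e^{-ux}\,\phi_1(\rd u),\qquad \nu(-x)=\int_{(0,\infty)}e^{-ux}\,\phi_2(\rd u),\qquad x>0,
\end{equation}
with positive measures $\phi_1,\phi_2$. For $G$ itself, $\phi_2=0$ and
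\begin{equation}\label{eq:phi.gamma}
\phi_1(\rd u)=a\ind_{(1/b,\infty)}(u)\,\rd u+(\lambda/b)\,\delta_{1/b}(\rd u).
\end{equation}

Gaunt and Ouimet \cite{GO} studied the shape of the sum and the difference of two noncentral gamma variables, a family that includes the variance-gamma and McKay laws and the product of two correlated normal variables. They proved that both densities are log-concave when both shapes are at least one, and that a central difference is not log-concave otherwise. Log-concavity is therefore neither common to all members of the family nor special to it. We ask whether some shape property holds for all shapes, all noncentralities and any number of summands, and holds for nothing else.

The model for such a statement is Schoenberg's theorem \cite{Schoenberg}. Log-concavity is the case $r=2$ of the P\'olya frequency property $\PF_r$, and the densities that are $\PF_r$ for all $r$ are exactly those of the nondegenerate limits of sums and differences of independent exponential variables. Kwa\'snicki \cite{K} and Kwa\'snicki and Simon \cite{KS} obtained a theorem of the same type for bell-shaped functions. Within $B(\R)$ it concerns measures $\phi_i$ whose densities cross each integer level at most once, and so it excludes the atom in \eqref{eq:phi.gamma}. Yamazato \cite{Yamazato} classified the log-concave laws in another subclass, called CME.

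Our main result, Theorem~\ref{thm:main}, answers the question when the scales are bounded. Fix $b_1,b_2>0$, and let $V_n$ be the difference of independent $\Gamma(n,b_1,0)$ and $\Gamma(n,b_2,0)$ variables, which is variance-gamma distributed. We prove that the independent sum $X+V_{r-1}$ has a $\PF_r$ density for every $r\geq2$ if and only if the law of $X$ is in $B(\R)$ and each $\phi_i$ has a nondecreasing integer-valued density on $(0,1/b_i)$. On $[1/b_i,\infty)$ the measure $\phi_i$ is unrestricted. Nothing is assumed about the moments, smoothness, support or infinite divisibility of $X$. When $\EE[e^{tX}]$ is finite for $-1/b_2<t<1/b_1$, this characterizes the limits of noncentral gamma sums and differences with scales at most $b_1$ and $b_2$ (Corollary~\ref{cor:gamma}).

The passage from the L\'evy density to total positivity is the easy half. For $r=2$ it is close to \cite{Yamazato} and to the convolution theorem of Barlow, Marshall and Proschan \cite{BMP}. A related one-sided statement for general $r$, about determinants of Taylor coefficients, appears in Xie \cite[Lemma~6.1]{Xie}. Our contribution is the converse, which we believe to be new. Its main difficulty is that no decomposition of $X$ into a positive, a negative and a Gaussian part is given in advance. We construct one from Hankel determinants. For each order $n$, an exact formula expresses the log-Laplace transform as an integral over the real line. As $n\to\infty$ along a suitable sequence, the regions $x>\delta n$ and $x<-\delta n$ produce $\phi_1$ and $\phi_2$, while the region between them produces a quadratic polynomial, up to an error of order $\sqrt\delta$.

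The determinant identities that we use are the classical ones behind the Toda lattice. Two devices are adapted from dispersive equations: the exact formula is an analogue of the conservation laws given by diagonal Green's functions \cite{HKV}, and estimate \eqref{eq:morawetz} is a lattice form of an interaction Morawetz inequality \cite{PV}. Section~\ref{sec:results} contains the statements and Section~\ref{sec:proofs} their proofs.

\section{Results}\label{sec:results}

A function $f:\R\to[0,\infty)$ is called $\PF_r$ if
\[
\det[f(x_i-y_j)]_{i,j=1}^k\geq0,\qquad k\leq r,\quad x_1<\dots<x_k,\quad y_1<\dots<y_k.
\]
For a smooth function $f$, put
\[
\Delta_k[f]=\det\big[(-1)^jf^{(i+j)}\big]_{i,j=0}^{k-1},\qquad \Delta_0[f]=1,\qquad \Delta_{-1}[f]=0.
\]
Random variables that appear in the same sum are always independent, and primes on functions denote derivatives in $x$. We first collect some standard facts.

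\begin{lemma}[Total positivity facts]\label{lem:facts}
Let $\psi$ be a normal density.
\begin{enumerate}[label={\rm(\alph*)}]\setlength\itemsep{0em}
\item Normal densities, exponential densities and their reflections are $\PF_r$ for all $r$, and the convolution of two $\PF_r$ densities is $\PF_r$. Multiplication by $e^{cx}$ preserves $\PF_r$ and multiplies $\Delta_k$ by $e^{kcx}$.
\item If $f$ is smooth and $\Delta_k[f]>0$ on $\R$ for $1\leq k\leq r$, then $f$ is $\PF_r$.
\item Let $v$ be a smooth density with bounded derivatives such that
\[
\det[(-1)^{j-1}v^{(j-1)}(x_i)]_{i,j=1}^k\geq0,\qquad x_1<\dots<x_k.
\]
Then $\Delta_k[v*\psi]>0$. In particular, $\Delta_k[f*\psi]>0$ for every $\PF_k$ density $f$.
\end{enumerate}
\end{lemma}

Adding or subtracting an exponential variable corresponds to one of the operators
\[
I_sf(x)=\int_0^\infty e^{sy}f(x-y)\,\rd y,\qquad I_t^*f(x)=\int_0^\infty e^{-ty}f(x+y)\,\rd y.
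\]
The next lemma describes their effect on the determinants. Its first identity shows that, when $\Delta_{k-1}$ and $\Delta_k$ are positive, $\Delta_{k+1}\geq0$ means that $\Delta_k$ is log-concave. In this sense $\PF_r$ is a higher-order log-concavity.

\begin{lemma}[Bilinear identities]\label{lem:identities}
Write $\Delta_k=\Delta_k[f]$, $\Delta_k^s=\Delta_k[I_sf]$ and $\Delta_k^{s,t}=\Delta_k[I_sI_tf]$, the functions involved being finite and smooth. For $k\geq0$, wherever the denominators are nonzero,
\begin{gather}
(\log\Delta_k)''=-\frac{\Delta_{k+1}\Delta_{k-1}}{\Delta_k^2},\label{eq:toda}\\
\Big(\log\frac{\Delta_k^s}{\Delta_k}\Big)'=\frac{\Delta_{k+1}^s\Delta_{k-1}}{\Delta_k^s\Delta_k},\qquad
\Big(\log\frac{\Delta_{k+1}^s}{\Delta_k}\Big)'=s+\frac{\Delta_{k+1}\Delta_k^s}{\Delta_k\Delta_{k+1}^s},\label{eq:darboux}\\
(s-t)\Delta_{k+1}^{s,t}\Delta_k=\Delta_{k+1}^s\Delta_k^t-\Delta_{k+1}^t\Delta_k^s,\label{eq:fay1}\\
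\Delta_k^s\Delta_k^t=\Delta_k^{s,t}\Delta_k+\Delta_{k+1}^{s,t}\Delta_{k-1}.\label{eq:fay2}
\end{gather}
These identities remain true with $-I_t^*$ in place of $I_t$.
\end{lemma}

Say that a real random variable $X$ has \emph{property $\mathcal P(b_1,b_2)$} if the continuous density of $X+V_{r-1}$ is $\PF_r$ for every $r\geq2$. Since $V_{r-1}$ has a bounded continuous density, the property is preserved under weak limits. The following lemma allows us to change the exponential summands of $V_{r-1}$, and it is used in both halves of the main theorem.

\begin{lemma}[Exchange of scales]\label{lem:exchange}
Suppose that $X$ has property $\mathcal P(b_1,b_2)$. Let $f_0$ be the density of $X+Z$, where $Z$ is nondegenerate normal, and let $\zeta\in(-1/b_1,1/b_2)$ satisfy $\EE[e^{-\zeta X}]<\infty$. If $s_1,\dots,s_p\in[-1/b_1,\zeta)$ and $t_1,\dots,t_m\in(\zeta,1/b_2]$, then
\[
\Delta_k\big[I_{s_1}\cdots I_{s_p}I_{t_1}^*\cdots I_{t_m}^*f_0\big]>0\quad\text{on }\R,\qquad 0\leq k\leq1+\min\{p,m\}.
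\]
\end{lemma}

We can now state the main result.

\begin{theorem}[Total positivity after variance-gamma smoothing]\label{thm:main}
Let $b_1,b_2>0$, and let $X$ be a real random variable. The following are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]\setlength\itemsep{0em}
\item For every $r\geq2$, the density of $X+V_{r-1}$ is $\PF_r$.
\item The law of $X$ belongs to $B(\R)$ and, for $i=1,2$, the restriction to $(0,1/b_i)$ of the measure $\phi_i$ in \eqref{eq:levy} has a nondecreasing integer-valued density.
\end{enumerate}
\end{theorem}

An exponential moment condition removes the part of $\phi_i$ below $1/b_i$, and what remains is the closure of the noncentral gamma family.

\begin{corollary}[Characterization of noncentral gamma limits]\label{cor:gamma}
Let $b_1,b_2>0$, and let $X$ be a real random variable. The following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]\setlength\itemsep{0em}
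\item $X$ is a limit in law of variables $\sum_iG_i-\sum_j\widetilde G_j$, where the sums are finite, the $G_i$ are noncentral gamma with scales at most $b_1$, and the $\widetilde G_j$ are noncentral gamma with scales at most $b_2$.
\item $\EE[e^{tX}]<\infty$ for $-1/b_2<t<1/b_1$, and the density of $X+V_{r-1}$ is $\PF_r$ for every $r\geq2$.
\end{enumerate}
\end{corollary}

For finitely many summands, the easy half of the theorem imposes a condition only at the largest scale of each sign. The case $r=2$ contains Theorems~2.3(iii) and 2.4(ii) of \cite{GO}.

\begin{corollary}[Finite sums and differences]\label{cor:finite}
Let $G_1,\dots,G_p$ and $\widetilde G_1,\dots,\widetilde G_m$ be noncentral gamma variables, where $G_1$ and $\widetilde G_1$ have the largest scales in their respective groups, and let $r\geq2$. If $G_1$ has shape at least $r-1$, then $\sum_iG_i$ has a $\PF_r$ density. If $\widetilde G_1$ also has shape at least $r-1$, then so has $\sum_iG_i-\sum_j\widetilde G_j$.
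\end{corollary}

\begin{remark}
If $X$ has a density that is $\PF_r$ for all $r$, then (i) holds for all $b_1,b_2>0$. Hence $\phi_1$ and $\phi_2$ have nondecreasing integer-valued densities on all of $(0,\infty)$. By \eqref{eq:phi.gamma}, each unit jump corresponds to an exponential summand, so $X$ is a possibly degenerate normal variable plus a convergent series of centred exponential variables of either sign. This is Schoenberg's theorem \cite{Schoenberg}, which is not used in our proof.
\end{remark}

\begin{remark}
Log-concavity of $X+V_1$ forces $X$ to have exponential tails. Members of $B(\R)$ with heavier tails, such as the non-Gaussian stable laws, are therefore outside this characterization. Also, the converse uses all orders $r$ together, and it does not classify the $\PF_r$ densities for one fixed $r$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:facts}}

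Part (a) is in \cite[Chapters 1 and 7]{Karlin}. Part (b) is the criterion for extended total positivity in \cite[Chapter 2, Section 2]{Karlin}, applied to the kernel $f(x-y)$. For (c), the composition formula gives
\[
\Delta_k[v*\psi](x)=\int_{x_1<\dots<x_k}\det[\psi^{(i-1)}(x-x_j)]\,\det[(-1)^{j-1}v^{(j-1)}(x_i)]\,\rd x_1\cdots\rd x_k.
\]
The first determinant is a positive multiple of $\prod_j\psi(x-x_j)\prod_{i<j}(x_j-x_i)$. The second is not identically zero, because a nonzero integrable function on $\R$ solves no linear differential equation with constant coefficients. For the last assertion, write $\psi=\psi_1*\psi_1$, take $v=f*\psi_1$, and let the $y_j$ coalesce in $\det[v(x_i-y_j)]\geq0$.

\subsection{Proof of Lemma~\ref{lem:identities}}

We use only the relation $(\partial_x-s)I_sf=f$, which $-I_s^*$ also satisfies. Once denominators are cleared, each assertion is a polynomial identity in the derivatives at $x$ of one function $w$, namely $f$, $I_sf$ or $I_sI_tf$. We may thus assume that no determinant of positive order vanishes.

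Let $\pi_k(z)$ be the monic orthogonal polynomials of the functional $\mathcal L(z^j)=w^{(j)}(x)$. Then $N_k=\mathcal L(\pi_k^2)=(-1)^k\Delta_{k+1}[w]/\Delta_k[w]$, and $z\pi_k=\pi_{k+1}+c_k\pi_k+d_k\pi_{k-1}$ with $d_0=0$ and $d_k=N_k/N_{k-1}$. Differentiating the orthogonality relations in $x$ gives
\[
N_k'=c_kN_k,\qquad \partial_x\pi_k=-d_k\pi_{k-1}.
\]
The coefficient of $z^{k-1}$ in $\pi_k$ is $-(c_0+\dots+c_{k-1})=-(\log\Delta_k[w])'$, which proves \eqref{eq:toda}. The formulas of Heine, Christoffel and Christoffel--Darboux \cite[Sections 2.2, 2.5 and 3.2]{Szego} read
\begin{gather*}
\Delta_k[(\partial_x-s)w]=(-1)^k\pi_k(s)\Delta_k[w],\\
\frac{\Delta_k[(\partial_x-s)(\partial_x-t)w]}{\Delta_k[w]}=\frac{\pi_{k+1}(s)\pi_k(t)-\pi_k(s)\pi_{k+1}(t)}{s-t}=N_k\sum_{j=0}^k\frac{\pi_j(s)\pi_j(t)}{N_j}.
\end{gather*}
For $w=I_sf$, the left-hand sides in \eqref{eq:darboux} are therefore $d_k\pi_{k-1}(s)/\pi_k(s)$ and $c_k+d_k\pi_{k-1}(s)/\pi_k(s)=s-\pi_{k+1}(s)/\pi_k(s)$, as required. For $w=I_sI_tf$, the middle expression in the last display gives \eqref{eq:fay1}, and subtracting the sums for $k$ and $k-1$ gives \eqref{eq:fay2}.

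\subsection{Proof of Lemma~\ref{lem:exchange}}

All functions below are integrable after multiplication by $e^{-\zeta x}$. The cases $k\leq1$ are clear. Let $k\geq2$, and assume the lemma for $k-1$. Put $s_0=-1/b_1$ and $t_0=1/b_2$. We use a second induction, on
\[
d=\big(k-1-\#\{i\geq1:s_i=s_0\}\big)_++\big(k-1-\#\{j\geq1:t_j=t_0\}\big)_+.
\]
If $d=0$, the function is a multiple of the density of $X+V_{k-1}$ convolved with one-sided exponential functions and a normal density, so Lemma~\ref{lem:facts} applies.

If $d>0$, we may assume by reflection that fewer than $k-1$ of the $s_i$ equal $s_0$. Then some $s_i=s$ exceeds $s_0$. Let $f$ be the function obtained by omitting this operator $I_s$. By \eqref{eq:fay1},
\[
\Delta_k^s\Delta_{k-1}^{s_0}=\Delta_k^{s_0}\Delta_{k-1}^s+(s-s_0)\Delta_k^{s,s_0}\Delta_{k-1}.
\]
The determinants of order $k-1$ are positive by the first induction, and $\Delta_k^{s_0}$ and $\Delta_k^{s,s_0}$ are positive by the second. Hence $\Delta_k^s>0$.

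\subsection{Proof of Theorem~\ref{thm:main}: (ii) implies (i)}

Suppose that $X$ has property $\mathcal P(c_1,c_2)$. Apply Lemma~\ref{lem:exchange} with $\zeta=0$ and Lemma~\ref{lem:facts}(b), and let $Z$ tend to zero. This shows that $X+V_{r-1}$ remains $\PF_r$ when the scales of any of the $2r-2$ exponential summands of $V_{r-1}$ are increased. There are two consequences. First, $X$ keeps the property when $c_1$ and $c_2$ are increased. Second, if $c>c_1$ and $Y$ has Laplace transform $(1+c_1s)/(1+cs)$, then $X+Y$ has property $\mathcal P(c_1,c_2)$, since adding $Y$ replaces one scale $c_1$ by $c$. The variable $Y$ has $\phi_1(\rd u)=\ind_{(1/c,1/c_1)}(u)\,\rd u$. The mirror statement holds on the negative side.

A possibly degenerate normal variable has the property for all scales. Starting from it, add variables $Y$ in increasing order of $c_1$, and then do the same on the negative side. We obtain (i) whenever each $\phi_i$ has as density a finite sum of indicators of intervals $(u',u)$ with $u'>0$ and $u\geq1/b_i$.

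An atom $m\delta_u$ with $u\geq1/b_i$ is the weak limit of the densities $K\ind_{(u-m/K,u)}$ as $K\to\infty$. Thus we may add to $\phi_i$ any finite measure with compact support in $[1/b_i,\infty)$. The density in (ii) vanishes near zero, because $\int_{|x|>1}\nu<\infty$, so it is a countable sum of indicators of intervals $(u',1/b_i)$ with $u'>0$. Every law in (ii) is consequently a weak limit of laws already treated, and (i) follows.

\subsection{Proof of Theorem~\ref{thm:main}: (i) implies (ii)}

Steps 1--6 show that the law of $X$ is in $B(\R)$, and Step 7 identifies $\phi_i$ below $1/b_i$. Integrals written without a differential are taken in the space variable.

\step{Step 1. The basic functions.}
Since $X+V_1$ has a log-concave density, $X$ has exponential moments near zero. Let $Z$ be standard normal, let $f_0$ be the density of $X+Z$, and put $F(s)=\EE[e^{-s(X+Z)}]$. After an affine change of $X$, we may assume that $b_1,b_2<1$, that $F$ is finite on $[-3,3]$, and that $F(-1)=F(1)$. All derivatives of $f_0$ are then $O(e^{-3|x|})$. Constants $C$ depend only on $f_0$.

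For $0\leq k\leq m$ with $m\geq1$, use the notation of Lemma~\ref{lem:identities} with $f=I_{-1}^k(I_1^*)^mf_0$. For $-1\leq s<1$, define the following functions of $x$:
\[
q_{k,m}=-(\log\Delta_k)'',\qquad h_{k,m}(s)=\Big(\log\frac{\Delta_k^s}{\Delta_k}\Big)',\qquad g_{k,m}(s)=\Big(\log\frac{\Delta_{k+1}^s}{\Delta_k}\Big)'-s.
\]
We omit indices that are fixed. By Lemmas~\ref{lem:identities} and \ref{lem:exchange}, $g(s)>0$ and $q=g(s)h(s)$. For $k\geq1$ we also have $h(s)>0$ and
\begin{equation}\label{eq:riccati}
(\log h(s))'=\big(\log(\Delta_{k-1}/\Delta_k)\big)'+s+g(s)-h(s).
\end{equation}

We need the behaviour as $x\to\infty$. For $k\geq1$, the function $e^xf(x)$ is the sum of a polynomial of degree $k-1$, whose derivative of order $k-1$ is $2^{-m}F(-1)$, and a remainder that decays exponentially with all its derivatives. Up to remainders of the same kind,
\begin{equation}\label{eq:asymptotic}
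e^{kx}\Delta_k=(2^{-m}F(-1))^k,\qquad e^{(k-1)x}\Delta_{k-1}=\text{a polynomial of degree }k-1.
\end{equation}
This does not require $k\leq m$. Using it for $k$ and $k+1$ gives $h(-1)\sim k/x$.

Next, $\Delta_{j+1}^s/\Delta_j$ is the image of $I_sf$ under the monic differential operator of order $j$ that annihilates $f,\dots,f^{(j-1)}$. For $j=k-1$ and $j=k$, the coefficients of this operator converge to those of $(\partial_x+1)^j$. For $s>-1$, the function $e^{-sx}I_sf$ tends to $F(s)(1+s)^{-k}(1-s)^{-m}$ and its derivatives tend to zero. It follows that $h(s)\to1+s$ when $k\geq1$, and that for $k\geq0$
\begin{equation}\label{eq:U}
U_k(s):=\int_x^\infty g_k(s)=\log\frac{F(s)e^{sx}\Delta_k}{(1-s)^m\Delta_{k+1}^s}.
\end{equation}
By \eqref{eq:asymptotic}, formula \eqref{eq:U} also holds for $s=-1$.

Finally, \eqref{eq:darboux}--\eqref{eq:fay2} give
\[
\frac1{s-t}\Big(\log\frac{\Delta_j^s}{\Delta_j^t}\Big)'=\frac{\Delta_{j+1}^{s,t}\Delta_{j-1}}{\Delta_j^s\Delta_j^t}=\bigg(1+\frac{\Delta_j^{s,t}\Delta_j}{\Delta_{j+1}^{s,t}\Delta_{j-1}}\bigg)^{-1}.
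\]
Take first $j=k\geq1$ and $t\to s$, and then $j=k+1\leq m$ and $t=-1$. With $J_k=g_k(-1)$, we obtain
\begin{gather}
0<\partial_sh_k(s)<1,\label{eq:slope}\\
1-\frac{J_k-g_k(s)}{1+s}=e^{U_k(s)-U_{k+1}(s)}=\frac{h_{k+1}(s)}{J_k+h_{k+1}(s)}.\label{eq:ladder}
\end{gather}
In particular, $g_k(s)\leq J_k$, and $U_k(s)$ increases with $k$.

\step{Step 2. An exact formula for $\log F$.}
Let $k=m=n\geq1$. For $-1<t\leq1$, put
\[
h^*(t)=-\big(\log(\Delta_n[I_t^*f]/\Delta_n)\big)',\qquad g^*(t)=q/h^*(t).
\]
These are the functions $h(-t)$ and $g(-t)$ attached to $-X$, evaluated at $-x$. Every statement below therefore has a mirror image, in which starred and unstarred quantities are exchanged.

The argument for \eqref{eq:asymptotic}, applied to $I_t^*f$, shows that as $x\to\infty$ we have $\Delta_n[I_t^*f]/\Delta_n\to(1+t)^{-n}$, and that $h^*(t)$ decays exponentially. Its mirror image gives $\log(\Delta_n^s/\Delta_n)=-n\log(1-s)+\int_{-\infty}^xh(s)$. Together with \eqref{eq:darboux} and \eqref{eq:U}, this yields
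\begin{equation}\label{eq:pretrace}
\log F(s)+sx+\log\frac{\Delta_{n-1}}{\Delta_n}=\log h(s)+\int_{-\infty}^xh(s)+\int_x^\infty g(s).
\end{equation}
Define
\[
P(s,t)=\frac{h(s)}{h(s)+h^*(t)},\qquad P^*(s,t)=1-P(s,t).
\]
By \eqref{eq:slope} and its mirror image, $P(s,t)$ increases in $s$ and in $t$. It decays exponentially at $-\infty$, and $P^*(s,t)$ does so at $+\infty$. From \eqref{eq:riccati} and its mirror image,
\begin{equation}\label{eq:Pode}
\begin{aligned}
(\log P(s,t))'&=g(s)-h^*(t)-(t-s)P^*(s,t),\\
-(\log P^*(s,t))'&=g^*(t)-h(s)-(t-s)P(s,t).
\end{aligned}
\end{equation}
Integration gives
\begin{equation}\label{eq:halves}
\begin{aligned}
(t-s)\int_x^\infty P^*(s,t)&=\int_x^\infty g(s)-\int_x^\infty h^*(t)+\log P(s,t),\\
(t-s)\int_{-\infty}^xP(s,t)&=\int_{-\infty}^xg^*(t)-\int_{-\infty}^xh(s)+\log P^*(s,t).
\end{aligned}
\end{equation}
Subtracting \eqref{eq:pretrace} from its mirror image and using \eqref{eq:halves}, we find, for every $n$ and $x$,
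\begin{equation}\label{eq:trace}
\log F(t)-\log F(s)=(t-s)\bigg(\int_{-\infty}^xP(s,t)-\int_x^\infty P^*(s,t)-x\bigg).
\end{equation}

From now on, omitted arguments are $s=-1$ and $t=1$. Put
\begin{gather*}
H=h+h^*,\qquad \Lambda=\partial_s\log h,\qquad \Lambda^*=-\partial_t\log h^*,\qquad W=2P\Lambda,\qquad W^*=2P^*\Lambda^*,\\
\xi(x)=\int_{-\infty}^xP,\qquad \xi^*(x)=\int_x^\infty P^*,\qquad S(x)=\int_x^\infty h^*.
\end{gather*}
All these functions are positive, and $HW^*=2h^*\Lambda^*\leq2$ by the mirror image of \eqref{eq:slope}. Note that $2\partial_sP=P^*W$ and $2\partial_tP=PW^*$. Formula \eqref{eq:trace}, and Fatou's lemma applied to its difference quotients in $s$ and $t$, give
\begin{equation}\label{eq:conserved}
\xi(x)-\xi^*(x)=x,\qquad \int_\R(P^*W+PW^*)\leq C,
\end{equation}
uniformly in $n$. Differentiating \eqref{eq:riccati} in $s$ gives $\Lambda'=1-(g+h)\Lambda$. With \eqref{eq:Pode}, this and its mirror image become
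\begin{equation}\label{eq:Wode}
W'=2P-(H+2P^*)W,\qquad (W^*)'=-2P^*+(H+2P)W^*.
\end{equation}

\step{Step 3. From $n$ to $n+1$.}
In this step and the next, a single subscript $n$ refers to $k=m=n$, and it is omitted when possible. Identity \eqref{eq:fay1}, with $-I_1^*$ in place of $I_t$, reads
\[
\frac{\Delta_{n+1}[I_sI_1^*f]}{\Delta_n[I_1^*f]}=\frac{\Delta_{n+1}^s}{(1-s)P(s,1)\Delta_n}.
\]
By \eqref{eq:Pode}, it follows that $g_{n,n+1}(s)=h^*+(1-s)P^*(s,1)$. At $s=-1$ this equals $(H+2)P^*$. Hence \eqref{eq:ladder}, with $k=n$ and $m=n+1$, gives
\[
P^*+\frac{1-s}{1+s}\big(P(s,1)-P\big)=\frac{(H+2)P^*}{(H+2)P^*+h_{n+1}(s)}.
\]
The right-hand side decreases in $s$, and the left-hand side tends to $P^*(1+W)$ as $s\downarrow-1$. Therefore
\begin{gather}
0\leq P(s,1)-P\leq\frac{1+s}{1-s}\,P^*W,\label{eq:harnack}\\
h_{n+1}=\frac{(H+2)(P-P^*W)}{1+W},\qquad h_{n+1}^*=\frac{(H+2)(P^*-PW^*)}{1+W^*},\label{eq:recursion}
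\end{gather}
the last formula being a mirror image. Since $h_{n+1}$ and $h^*_{n+1}$ are positive,
\begin{equation}\label{eq:bounds}
P^*W<P,\qquad PW^*<P^*,\qquad WW^*<1,\qquad WW^*\leq P^*W+PW^*.
\end{equation}
Put $\ell_n=-\log(1-WW^*)>0$. Direct substitution of \eqref{eq:Wode} and \eqref{eq:recursion} shows that
\[
h_{n+1}^*=h^*-\big(\log(1+W^*)\big)',\qquad P_{n+1}=\frac{(P-P^*W)(1+W^*)}{1-WW^*}=P+\frac{\ell_n'}2.
\]
By \eqref{eq:bounds}, $W^*\to0$ at $+\infty$. Moreover $\ell_n'$ and $WW^*$ are integrable, so $\ell_n\to0$ at $\pm\infty$. Thus
\begin{equation}\label{eq:increments}
S_{n+1}-S_n=\log(1+W^*),\qquad \xi_{n+1}-\xi_n=\xi_{n+1}^*-\xi_n^*=\ell_n/2.
\end{equation}

\step{Step 4. The central region.}
We prove that
\begin{equation}\label{eq:apriori}
S_n(x)\leq Cn/x,\qquad \xi_n^*(x)\leq C\sqrt{n/x},\qquad 0<x\leq n.
\end{equation}
Let $A_n=\int_\R S_nP_n=\int_\R h_n^*\xi_n$. The decay found in Step 2 gives $A_1<\infty$. By \eqref{eq:bounds}, $P^*-PW^*\leq P^*(1-WW^*)$. Since $\ell_n\leq WW^*/(1-WW^*)$ and $HW^*\leq2$, formula \eqref{eq:recursion} yields
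\[
\ell_nh_{n+1}^*\leq P^*W\,\frac{(H+2)W^*}{1+W^*}\leq4P^*W.
\]
Hence, by \eqref{eq:increments} and \eqref{eq:conserved},
\[
A_{n+1}=\int_\R S_{n+1}P_n+\frac12\int_\R\ell_nh_{n+1}^*\leq A_n+\int_\R(PW^*+2P^*W)\leq A_n+C.
\]
As $S_n$ is decreasing, $S_n(x)\xi_n(x)\leq A_n\leq Cn$. Because $\xi_n(x)\geq x$, this proves the first bound in \eqref{eq:apriori}. Because $\xi_n^*(0)=\xi_n(0)$, it also gives
\begin{equation}\label{eq:intS}
\int_0^\infty S_n\leq A_n+S_n(0)\xi_n^*(0)\leq Cn.
\end{equation}

Now let $0<\theta\leq1$. Almost everywhere,
\[
-\big(P^*\min\{\Lambda^*,\theta\}\big)'\geq P^*\ind_{\{\Lambda^*<\theta\}}-\theta h^*-PW^*.
\]
This follows from \eqref{eq:Wode} on $\{\Lambda^*<\theta\}$ and from \eqref{eq:Pode} on the complement, since $P^*H=h^*$. On the complement we also have $\theta P^*\leq\log(1+2\theta P^*)\leq S_{n+1}-S_n$. Integrating both inequalities over $(x,\infty)$, where $x>0$, we get
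\[
\xi_n^*(x)\leq C+\theta S_n(x)+\frac1\theta\int_0^\infty(S_{n+1}-S_n).
\]
Average this over $N\leq n<2N$, and use \eqref{eq:intS} and the monotonicity of $\xi_n^*$ in $n$. The result is $\xi_N^*(x)\leq C(1+\theta N/x+1/\theta)$, and $\theta=\sqrt{x/N}$ completes the proof of \eqref{eq:apriori}.

By \eqref{eq:increments}, \eqref{eq:apriori} and its mirror image, $\sum_{1\leq n<2N}\ell_n(x)\leq C\sqrt{N/|x|}$ for $0<|x|\leq2N$. Fix $\delta\in(0,1/2)$ and integrate over $|x|\leq4\delta N$. We conclude that every range $N\leq n<2N$ contains an $n$ with
\begin{equation}\label{eq:central}
\int_{-2\delta n}^{2\delta n}WW^*\leq\int_{-2\delta n}^{2\delta n}\ell_n\leq C\sqrt\delta.
\end{equation}

\step{Step 5. The outer regions.}
Keep $\delta$ fixed. We claim that for all large $n$ there are a point $x_1\in[\delta n,2\delta n]$ and a finite positive measure $\sigma_n$ on $[1/2,\infty)$ such that, as $n\to\infty$,
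\begin{equation}\label{eq:outer}
P^*(1+\Lambda+\Lambda^*)\big|_{x_1}\to0,\qquad \int_{x_1}^\infty g_{n,n}(s)-\int\frac{\sigma_n(\rd u)}{u+s}\to0\quad\text{for each }|s|<\tfrac12.
\end{equation}
In this step $m=n$, and subscripts denote $k\in\{0,\dots,n\}$. The functions $P,P^*,\Lambda,\Lambda^*,\xi^*$ and $S$ are those of level $n$, and constants $C_\delta$ do not depend on $n$.

By \eqref{eq:halves}, $U_n(-1)=2\xi^*+S-\log P$. For large $n$, \eqref{eq:apriori} provides a point of $[\delta n/4,\delta n/2]$ at which $P\geq1/2$. Since $U_k(-1)$ decreases in $x$ and increases in $k$,
\begin{equation}\label{eq:Ubound}
\int_{\delta n/2}^\infty J_k\leq C_\delta,\qquad 0\leq k\leq n.
\end{equation}
The definitions give $J_k'=q_k-q_{k+1}$ for $k<n$, and $q_0=0$. By \eqref{eq:asymptotic}, the function $y=\sum_{k<n}J_k$ therefore equals $\int_x^\infty q_n$. It is decreasing, so \eqref{eq:Ubound} gives $y\leq C_\delta$ on $[\delta n,\infty)$.

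Put $\rho_k=e^{-U_k(-1)}$. Then $\rho_k'=J_k\rho_k$, the sequence $\rho_k$ decreases in $k$, and $e^{-C_\delta}\leq\rho_k\leq1$ on $[\delta n,\infty)$. At $s=-1$, \eqref{eq:ladder} says that $q_k(\rho_{k-1}-\rho_k)=\rho_kJ_{k-1}J_k$. With $J_{-1}=0$, summation by parts gives
\begin{equation}\label{eq:morawetz}
\Big(\sum_{k<n}\rho_kJ_k\Big)'+\rho_{n-1}q_n=\sum_{k<n}\rho_kJ_k(J_k-J_{k-1})\geq\frac12\sum_{k<n}\rho_k(J_k-J_{k-1})^2.
\end{equation}
The inequality holds because $\sum_{k<n}\rho_k(J_k^2-J_{k-1}^2)\geq0$. As $0\leq\sum_{k<n}\rho_kJ_k\leq y\to0$ at $+\infty$, the function $D=\sum_{k<n}(J_k-J_{k-1})^2$ satisfies $\int_{\delta n}^\infty D\leq C_\delta$. If $M=\max_{k<n}J_k$, telescoping $J_k^2$ and the Cauchy--Schwarz inequality give $M^2\leq2\sqrt{DMy}$. Hence $\sum_{k<n}J_k^4\leq M^3y\leq4y^2D$, and we can choose $k\in[n-\sqrt n,n)$ with
\begin{equation}\label{eq:L4}
\int_{\delta n}^\infty J_k^4\leq C_\delta n^{-1/2}.
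\end{equation}

By \eqref{eq:conserved}, \eqref{eq:apriori} and \eqref{eq:Ubound}, there is then a point $x_1\in[\delta n,2\delta n]$ at which
\[
P^*+PP^*(\Lambda+\Lambda^*)+\sum_{j=k}^{n-1}J_j\leq C_\delta n^{-1/2}.
\]
This proves the first part of \eqref{eq:outer}. By \eqref{eq:ladder}, it also shows that $U_n(s)-U_k(s)\to0$ at $x_1$ for $|s|<1/2$.

Define $u(x)=h_k(-\frac12)+\frac12$ and $\epsilon(x)=u(x)+s-h_k(s)$. By \eqref{eq:slope}, $0\leq\epsilon\leq1$, and by \eqref{eq:riccati},
\[
\epsilon=\Big(\log\frac{h_k(s)}{h_k(-1/2)}\Big)'+g_k(-\tfrac12)-g_k(s).
\]
The logarithm is nonnegative and tends to $\log(2+2s)$ at $+\infty$. Thus $\int_{x_1}^\infty\epsilon\leq C_\delta$ by \eqref{eq:Ubound}. H\"older's inequality and \eqref{eq:L4} now give
\[
0\leq\int_{x_1}^\infty\Big(g_k(s)-\frac{q_k}{u+s}\Big)=\int_{x_1}^\infty\frac{g_k(s)\,\epsilon}{u+s}\leq\frac1{s+1/2}\Big(\int_{x_1}^\infty J_k^4\Big)^{1/4}\Big(\int_{x_1}^\infty\epsilon\Big)^{3/4}\to0.
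\]
So \eqref{eq:outer} holds, with $\sigma_n$ the image under $u$ of the measure $q_k\,\rd x$ on $(x_1,\infty)$.

\step{Step 6. The L\'evy--Khintchine representation.}
Return to $k=m=n$, fix $\delta$, and let $n\to\infty$ through integers satisfying \eqref{eq:central}. Let $x_1$ and $\sigma_n$ be as in Step 5, and let $x_2\in[-2\delta n,-\delta n]$ and $\sigma_n^*$ be given by its mirror image. Take $x=x_1$ in \eqref{eq:trace}, split the first integral at $x_2$, and use \eqref{eq:halves}:
\begin{align*}
\log F(s)={}&\int_{x_1}^\infty g(s)+\int_{-\infty}^{x_2}h(s)-(t-s)\int_{x_2}^{x_1}P(s,t)\\
&+\log P(s,t)\big|_{x_1}-\log P^*(s,t)\big|_{x_2}-sx_1+\Xi(t),
\end{align*}
where $\Xi$ does not depend on $s$. All the other terms have a left derivative at $t=1$, so $\Xi$ has one too. Apply $1-(1-s)\partial_t$ at $t=1$. Since $\partial_tP(s,1)=P(s,1)P^*(s,1)\Lambda^*$, we obtain an affine function $L$ such that
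\begin{align*}
\log F(s)={}&L(s)+\int_{x_1}^\infty g(s)+\int_{-\infty}^{x_2}h(s)+(1-s)^2\int_{x_2}^{x_1}P(s,1)P^*(s,1)\Lambda^*\\
&+\big[\log P(s,1)-(1-s)P^*(s,1)\Lambda^*\big]_{x_1}-\big[\log P^*(s,1)+(1-s)P(s,1)\Lambda^*\big]_{x_2}.
\end{align*}

Let $|s|<1/2$. By monotonicity, \eqref{eq:harnack} and \eqref{eq:bounds}, we have $P^*(s,1)\leq P^*$ and $P(s,s)\leq P(s,1)\leq4P$. Both brackets therefore tend to zero, by \eqref{eq:outer} and its mirror image. For the same reason, \eqref{eq:halves} with $t=s$ gives $\int_{-\infty}^{x_2}(h(s)-g^*(s))\to0$. Finally, by \eqref{eq:harnack} and \eqref{eq:central},
\[
\int_{x_2}^{x_1}\big|P(s,1)P^*(s,1)-PP^*\big|\Lambda^*\leq3\int_{x_2}^{x_1}P^*W\Lambda^*=\frac32\int_{x_2}^{x_1}WW^*\leq C\sqrt\delta.
\]
Thus $\limsup_n|\log F(s)-\Phi_{n,\delta}(s)|\leq C\sqrt\delta$, where
\[
\Phi_{n,\delta}(s)=L(s)+(1-s)^2\int_{x_2}^{x_1}PP^*\Lambda^*+\int\frac{\sigma_n(\rd u)}{u+s}+\int\frac{\sigma_n^*(\rd u)}{u-s}.
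\]
Each $\Phi=\Phi_{n,\delta}$ can be written on $(-1/2,1/2)$ as
\begin{equation}\label{eq:form}
c_0+c_1s+\int_{[-2,2]}\frac{s^2}{1+bs}\,\omega(\rd b),
\end{equation}
with $\omega$ a finite positive measure. Letting $\delta\downarrow0$, choose a sequence of these functions that converges to $\log F$ at all rational points of the interval. Since $\Phi(s)+\Phi(-s)-2\Phi(0)\geq2s^2\omega([-2,2])$, the measures have bounded mass, and then $c_0$ and $c_1$ are bounded too. By weak compactness and continuity, $\log F$ has the form \eqref{eq:form}.

For $b>0$ and $s>-1/b$,
\[
\frac{s^2}{1+bs}=\int_0^\infty(e^{-sx}-1+sx)\,b^{-3}e^{-x/b}\,\rd x,
\]
and the case $b<0$ follows by reflection. So $F$ agrees near zero with the Laplace transform of a law in $B(\R)$, which must be the law of $X+Z$. The characteristic function of $X$ then has the same L\'evy--Khintchine form, with the Gaussian variance reduced by one. This variance is still nonnegative, because the jump part of the exponent is $o(t^2)$ at infinity and a characteristic function is bounded. Hence the law of $X$ is in $B(\R)$.

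\step{Step 7. The measures below $1/b_1$ and $1/b_2$.}
The class $B(\R)$ is invariant under affine maps, so we may return to the original $X,b_1,b_2$. By reflection, it suffices to treat $\phi_1$. Let
\[
\beta=\inf\operatorname{supp}\phi_1=\sup\{t:\EE[e^{tX}]<\infty\}>0.
\]
If $\beta\geq1/b_1$, there is nothing to prove, so assume that $\beta<1/b_1$.

For $r\geq1$, let $p_r$ be the density of $X+V_r+Z$, which is smooth, positive and $\PF_{r+1}$. By log-concavity, $-p_r'/p_r$ increases to $\beta$. Hence $v_r=p_r+p_r'/\beta$ is a density, and $Q(x)=e^{\beta x}p_r(x)$ satisfies $Q(x-y)/Q(x)\to1$ as $x\to\infty$.

Let $k\leq r$ and $\eta>0$. Consider the minor of the kernel $Q(x-y)$ with rows $x_1<\dots<x_{k+1}$ and columns $0,\eta,\dots,k\eta$. Divide the last row by $Q(x_{k+1})$, let $x_{k+1}\to\infty$, and subtract consecutive columns. This gives
\[
\det\big[Q(x_i-(j-1)\eta)-Q(x_i-j\eta)\big]_{i,j=1}^k\geq0.
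\]
Divide by $\eta^{k(k+1)/2}$ and let $\eta\downarrow0$. Since $Q'=\beta e^{\beta x}v_r$, the density $v_r$ satisfies the hypothesis of Lemma~\ref{lem:facts}(c) for every $k\leq r$. So $v_r*\psi$ is $\PF_r$, where $\psi$ is the density of $Z$.

Let $\widetilde X$ have density $v_1*\psi$. Then $\widetilde X+V_{r-1}$ has density $v_r*\psi$. Thus $\widetilde X$ satisfies (i), and its law is in $B(\R)$ by Steps 1--6. Laplace transforms show that the sum of $\widetilde X$ and an exponential variable of rate $\beta$ has the law of $X+V_1+\sqrt2Z$. By \eqref{eq:phi.gamma} and the uniqueness of L\'evy measures, the measure $\widetilde\phi_1$ of $\widetilde X$ satisfies
\[
\phi_1(\rd u)=\ind_{(\beta,1/b_1)}(u)\,\rd u+\widetilde\phi_1(\rd u).
\]
Repeating the argument produces numbers $\beta=\beta_1\leq\beta_2\leq\cdots$ below $1/b_1$, with
\[
\sum_j(1/b_1-\beta_j)\leq\phi_1((0,1/b_1))<\infty.
\]
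Either the process stops because no mass is left below $1/b_1$, or $\beta_j\uparrow1/b_1$. In both cases, $\phi_1$ has the density $\sum_j\ind_{(\beta_j,1/b_1)}$ on $(0,1/b_1)$. This proves (ii).

\subsection{Proof of Corollary~\ref{cor:gamma}}

Assume (a). By \eqref{eq:phi.gamma} and Theorem~\ref{thm:main}, the approximating variables have property $\mathcal P(b_1,b_2)$, and hence so does $X$. For each of them, $x\mapsto e^{x/b_1}\int_x^\infty\nu$ is nonincreasing on $(0,\infty)$. The L\'evy measure of $X$ inherits this property \cite[Theorem~8.7]{Sato}, so $\EE[e^{tX}]<\infty$ for $0\leq t<1/b_1$ \cite[Theorem~25.17]{Sato}. The negative side is treated in the same way.

Assume (b). By Theorem~\ref{thm:main}, the law of $X$ is in $B(\R)$, and the moment condition forces $\phi_i$ to be carried by $[1/b_i,\infty)$. Truncation and discretization reduce the claim to measures $\phi_i$ with finite support. An atom $m\delta_u$ corresponds to the limit of $\Gamma(a,1/u,m/u)$ as $a\downarrow0$. Constants and normal variables are limits of differences of gamma variables whose scales tend to zero. This proves (a).

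\subsection{Proof of Corollary~\ref{cor:finite}}

Let $b_1$ and $b_2$ be the scales of $G_1$ and $\widetilde G_1$. If both shapes are at least $r-1$, then \eqref{eq:phi.gamma} shows that the difference has the law of $X+V_{r-1}$, where the law of $X$ is in $B(\R)$ and $\phi_i$ is carried by $[1/b_i,\infty)$. Theorem~\ref{thm:main} gives the second assertion.

For the first, note that $\sum_iG_i$ has an exponential summand, and hence a bounded right-continuous density $f$. Apply the second assertion with the single subtracted variable $\eta T$, where $T\sim\Gamma(r-1,1,0)$. The density $x\mapsto\EE[f(x+\eta T)]$ is then $\PF_r$, and it converges pointwise to $f$ as $\eta\downarrow0$.

\end{document}
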